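# Tropical Geometry of the Size–Depth Tradeoff in Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a logarithmic factor in the exponent, the size that a ReLU network with $L$ hidden layers and arbitrary real weights needs to compute the tropical product of $n$ matrices of a fixed order $w\ge L+3$. The answer is exponential in $n^{1/\lfloor L/2\rfloor}$. If only the decision region has to be correct, it is exponential in $n^{1/\lceil L/2\rceil}$. Lower bounds of the same form follow for shortest paths and for the tropical determinant. For tropical matrix products, counting linear regions cannot give more than a quasi-polynomial bound. Our proof instead uses a tropical switching lemma, which removes two hidden layers from a network by passing to a suitable face of a Newton polytope.

## 1. Introduction

Depth is widely held to be the source of the efficiency of neural networks. Brunck et al. (2026) recently showed that two hidden layers of rectified linear units (ReLU) represent every continuous piecewise linear function. What depth saves is therefore size, and one would like to know how much it saves for functions of independent interest.

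The standard approach counts linear regions (Montúfar et al., 2014). Zhang, Naitzat and Lim (2018) identified integer-weight ReLU networks with tropical rational maps and recast this count as a count of vertices of polytopes. Counting separates very different depths (Telgarsky, 2016; Arora et al., 2018). It also gives exponential bounds at bounded depth for problems with exponentially many breakpoints along a line, such as minimum cut (Carstensen, 1983). For shortest paths, however, the maximal number of breakpoints is only $n^{\Theta(\log n)}$ (Gusfield, 1980; Carstensen, 1983; Mulmuley & Shah, 2001).

Other methods separate one hidden layer from two (Eldan & Shamir, 2016), or give superlinear bounds for the maximum function (Safran, 2026). Exponential bounds for the tropical determinant are known for circuits without subtraction (Jerrum & Snir, 1982; see also Hertrich & Stargalla, 2026), but neural networks can subtract.

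We settle the question for the basic operation of tropical linear algebra, the product of a sequence of matrices. This is the function computed by the Viterbi algorithm and by shortest path algorithms on layered graphs. For fixed $L\ge2$ and fixed matrix order $w\ge L+3$, we prove:

> *the smallest ReLU network with $L$ hidden layers that computes a tropical product of $n$ matrices has size $2^{\widetilde\Theta(n^{1/\lfloor L/2\rfloor})}$.*

Here $\widetilde\Theta$ hides a factor $\log n$. Layers thus count in pairs: the fourth hidden layer lowers the exponent from $n$ to $\sqrt n$, while the third and the fifth leave it essentially unchanged. The lower bound assumes nothing about the signs, magnitudes or precision of the weights.

The plan of removing layers by random restrictions comes from Boolean complexity (Håstad, 1986). Chen et al. (2016) applied it to connectivity, using series-parallel graphs as we do. For ReLU networks, the closest argument we know is that of Safran (2026), who collapses one layer at a time by restricting the input. Our main new step is the removal of *two* layers for the price of one (Lemma 3.2 and Theorem 5.1), which is what makes the bound tight. The lower bounds are self-contained. The matching upper bounds rest on the identity of Brunck et al.

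Sections 2 and 3 contain the tropical algebra and geometry we need, and Section 4 fixes the network model. We state the switching lemma in Section 5 and apply it in Section 6. Proofs are in the supplement.

## 2. Tropical algebra

Write $x\oplus y=\max\{x,y\}$ and $x\odot y=x+y$. Matrices are multiplied by $(X\odot Y)_{ij}=\max_k(X_{ik}+Y_{kj})$.

**Definition 2.1.** For real $w\times w$ matrices $X_1,\dots,X_n$, let
$$\Pi_{n,w}(X_1,\dots,X_n)=(X_1\odot\cdots\odot X_n)_{11}.$$
The *tropical determinant* of an $N\times N$ matrix is $\operatorname{tdet}_N(X)=\max_{\pi\in S_N}\sum_i X_{i\pi(i)}$.

Thus $\Pi_{n,w}$ is the largest weight of an $n$-step path from state 1 to state 1 in a layered graph with $w$ states. The tropical determinant is the value of the assignment problem.

Our hard instances are assembled from $\rho(u)=0\oplus u$ and $\tau(u,v)=0\oplus u\oplus v$.

**Definition 2.2.** For $t\ge1$, the two *gadgets* are the tropical polynomials
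$$Z_t=x+\sum_{i=1}^{t}\rho(u_i),\qquad \Gamma_t=x+\sum_{i=1}^{2t}\tau(u_i,v_i).$$
If $f$ has $m$ variables, the *substitution* $f\diamond G$ replaces them by $m$ copies of $G$ in disjoint sets of variables.

Substitution is associative. Iterated substitutions of gadgets occur inside tropical matrix products.

**Proposition 2.1.** Let $F=f\diamond G_1\diamond\cdots\diamond G_k$, where $f\in\{\rho,\tau\}$, $a$ of the $G_j$ equal $\Gamma_t$, and the other $b$ equal $Z_t$. Suppose that $n\ge(55t)^k$, $k\ge 1$, and $w\ge 2a+b+3$. Then $F$ has $d\le n$ variables, and there is an affine map $A:[-1,1]^d\to[-1,1]^{nw^2}$ with
$$\Pi_{n,w}\circ A=F/(2n).$$

## 3. Faces of Newton polytopes

A tropical polynomial with zero coefficients is the support function $h_P(x)=\max_{p\in P}\langle p,x\rangle$ of its Newton polytope $P$. The Newton polytope of $Z_t$ is a cube. That of $\Gamma_t$ is a product of triangles.

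Write either gadget as $G(x,z)=x+\bar G(z)$. The variables of $f\diamond G$ are then $x=(x_1,\dots,x_m)$ and $z=(z_1,\dots,z_m)$.

**Definition 3.1.** For fixed $z$, the *section* at $z$ is the affine map
$$s_z(y)=\bigl(y_1-\bar G(z_1),\dots,y_m-\bar G(z_m),\,z\bigr),\qquad y\in\mathbb R^m.$$

By construction,
$$(f\diamond G)\circ s_z=f. \tag{1}$$
If $f$ is a tropical polynomial with zero coefficients and $z$ is generic, then $s_z(0)$ exposes a face of the Newton polytope of $f\diamond G$ that is a copy of the Newton polytope of $f$. There are exponentially many such faces. We look for one that a given network misses.

### 3.1. Avoiding hypersurfaces and zonotopes

The first lemma says that a hypersurface of small degree cannot contain all the points $s_z(0)$.

**Lemma 3.1.** Let $G=Z_t$, and let $P(x,z)$ be a nonzero ordinary polynomial of degree less than $2^t$. Then there are arbitrarily small $z$ with $P(s_z(0))\neq0$.

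Call a function *zonotopal* if it is a real linear combination of functions $\rho\circ\ell$, with $\ell$ a linear form. These are the differences of support functions of zonotopes, and they include the linear forms. Mukherjee and Basu (2017) showed that $\tau$ is not zonotopal. We need a much stronger statement: it takes exponentially many zonotopal functions to agree piecewise with a sum of $t$ copies of $\tau$.

**Lemma 3.2 (Triangles against zonotopes).** Let $g_1,\dots,g_s$ be zonotopal functions of $z=(u_{ai},v_{ai})_{a\le m,\,i\le t}$, and let $\alpha_1,\dots,\alpha_s\in\mathbb R^m\setminus\{0\}$. If $s<(4/3)^t$, then there are arbitrarily small $z$ such that
$$g_j(z)\neq\sum_{a=1}^m\alpha_{ja}\sum_{i=1}^t\tau(u_{ai},v_{ai})\qquad\text{for all } j.$$

The number of terms in each $g_j$ is unrestricted. The case $m=s=t=1$ recovers the fact that $\tau$ is not zonotopal.

## 4. Neural networks

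A *network* with $L$ hidden layers of widths $n_1,\dots,n_L\ge0$ is subject only to the following assumptions:

(a) each unit in layer $l$ applies $\rho$ to its *preactivation*, an affine function of the inputs and of the units in earlier layers;

(b) the output is an affine function of the inputs and all units;

(c) all weights and biases are real numbers.

The *size* is $n_1+\dots+n_L$. A network with no hidden layers is an affine function.

This model includes the scalar-valued networks of Zhang et al. (2018) with linear output, and does not charge for identity activations. Our lower bounds therefore apply to those networks as well. Conversely, connections that skip layers can be removed using $x=\rho(x)-\rho(-x)$, at a polynomial cost that does not affect our upper bounds.

A *paramid* is a pyramid over a parallelepiped. The support function of a $d$-dimensional paramid has the form $\ell+\rho(\ell_0+\sum_{i=1}^{d-1}\rho(\ell_i))$, so it takes $d$ units in two hidden layers. We use the following form of the explicit identity in Brunck et al. (2026, Section 1.3).

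**Theorem 4.1 (Brunck–Hertrich–Rueß–Stade–Yehudayoff).** Let $\Delta\subset\mathbb R^d$ be a $d$-simplex, $d\ge2$. There are at most $(d+1)!\,2^{d-1}$ paramids $K_i\subset\mathbb R^d$ and real numbers $c_i$ such that $h_\Delta-\sum_i c_ih_{K_i}$ is a linear combination of support functions of polytopes of dimension less than $d$.

**Corollary 4.2.** A tropical polynomial in $D\ge2$ variables with zero coefficients and exponents in $\{0,1\}$ is computed by a network with two hidden layers and size $2^{O(D\log D)}$.

## 5. A tropical switching lemma

By (1), restricting to a section strips one gadget from a tropical polynomial. A well-chosen section also strips layers from any network that is not too wide.

**Theorem 5.1 (Switching lemma).** Let $\nu$ be any network in the variables $(x,z)$ of $f\diamond G$, with widths $n_1,\dots,n_L$.

(i) Let $G=Z_t$, $L\ge1$ and $n_1<2^t$. There are arbitrarily small $z$ such that $\nu\circ s_z$ agrees near the origin with a network of widths $n_2,\dots,n_L$.

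(ii) Let $G=\Gamma_t$, $L\ge2$, $n_1<3^t$ and $n_2<(4/3)^t$. There are arbitrarily small $z$ such that $\nu\circ s_z$ agrees near the origin with a network of widths $n_3,\dots,n_L$.

The gadgets $Z_t$ and $\Gamma_t$ are themselves computed with one and two hidden layers. So, below exponential size, substituting a gadget raises the required depth by exactly the depth of the gadget.

To iterate the theorem, define for $r\ge1$
$$T_{r,t}=\begin{cases}\tau\diamond\Gamma_t\diamond\cdots\diamond\Gamma_t & r\text{ even},\\ \tau\diamond\Gamma_t\diamond\cdots\diamond\Gamma_t\diamond Z_t & r\text{ odd},\end{cases}$$
with $\lfloor r/2\rfloor$ copies of $\Gamma_t$. This tropical polynomial has exponents in $\{0,1\}$ and $d\le2(5t)^{\lceil r/2\rceil}$ variables.

**Corollary 5.2 (Consecutive depths).**

(i) $T_{r,t}$ is computed by a network of size $d$ with $r+2$ hidden layers and weights in $\{0,\pm1\}$.

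(ii) A network with $r+1$ hidden layers that agrees with $T_{r,t}$ near the origin has size at least $(4/3)^t$.

(iii) A network with $r$ hidden layers that, near the origin, is positive exactly where $T_{r,t}$ is positive has size at least $(4/3)^t$.

## 6. Size and depth of neural networks

We apply the switching lemma to exact computation (Section 6.1) and to classification (Section 6.2). We then consider other gates and approximation (Section 6.3). Throughout, $C$ is an absolute constant and *the cube* is $[-1,1]^{nw^2}$.

### 6.1. Tropical products and determinants

**Theorem 6.1 (Size–depth tradeoff).** Let $L\ge2$, $k=\lfloor L/2\rfloor$, $w\ge L+3$ and $n\ge55^k$. The least size $S$ of a network with $L$ hidden layers that computes $\Pi_{n,w}$ on the cube satisfies
$$2^{\,n^{1/k}/300}\;\le\; S\;\le\;2^{\,Cw^2n^{1/k}\log(nw)}. \tag{2}$$
The network giving the upper bound is correct on all inputs.

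**Corollary 6.2.** Let $L\ge2$, $k=\lfloor L/2\rfloor$ and $N\ge660^k$. A network with $L$ hidden layers that computes $\operatorname{tdet}_N$ has size at least $2^{N^{1/k}/3600}$. The same bound holds for the source–sink distance, as a function of nonnegative edge lengths, in some directed acyclic graph with at most $N$ vertices.

Theorem 6.1 is beyond the reach of region counting. Multiplying matrices in pairs computes $\Pi_{n,w}$ with $O(nw^3)$ units in $O(\log n\log w)$ layers. On any $q$-dimensional affine subspace, $\Pi_{n,w}$ therefore has at most $(nw)^{O(q\log n\log w)}$ linear regions. A single hidden layer of quasi-polynomial width can produce more regions than that.

### 6.2. Decision boundaries

A classifier only has to decide whether some path has positive weight. This saves one layer.

**Theorem 6.3 (Tradeoff for classification).** Let $L\ge1$, $k=\lceil L/2\rceil$, $w\ge L+3$ and $n\ge55^k$. Let $S$ be the least size of a network $\nu$ with $L$ hidden layers such that $\{\nu>0\}$ and $\{\Pi_{n,w}>0\}$ coincide on the cube. Then $S$ satisfies (2).

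### 6.3. Other gates and approximation

The pairing of layers comes from the ReLU gate. To see this, consider an *$L$-round procedure of degree $D$*. In each round it learns the signs of finitely many polynomials in the input, whose degrees sum to at most $D$. These polynomials may depend on the signs learned earlier. At the end it outputs the value of a polynomial chosen according to all the signs. Networks with maxout, threshold and multiplication gates are procedures of this kind.

**Theorem 6.4.** Let $L\ge1$, $w\ge L+3$ and $n\ge55^L$. The least degree $D$ of an $L$-round procedure that computes $\Pi_{n,w}$ on the cube satisfies
$$2^{\,n^{1/L}/110}\le D\le n\,w^{2\lceil n^{1/L}\rceil}.$$

For example, take a tropical circuit with division that has $L$ layers of $\oplus$-gates of total fan-in $s$. It gives a procedure with $D\le s^2$. For fixed $L$ and $w$, it therefore needs $s=2^{\Omega(n^{1/L})}$. Multiplying in blocks attains $2^{O(n^{1/L})}$ without division.

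The one-layer argument also tolerates errors.

**Theorem 6.5.** Let $L\ge1$, $w\ge L+3$, $n\ge55^L$ and $1\le s\le2^{\,n^{1/L}/110-1}$. Every network $\nu$ with $L$ hidden layers and size at most $s$ satisfies
$$\max_{\text{cube}}|\nu-\Pi_{n,w}|\ \ge\ \frac{1}{8n\,(17ns)^L}.$$

At fixed depth, an error of $n^{-\omega(1)}$ thus already requires superpolynomial size.

## 7. Conclusion

The number of vertices of a Newton polytope is one measure of what a network must compute. The position of its faces is a finer one, and for tropical matrix products it gives the correct power of $n$ at every fixed depth.

Several questions remain. We have not removed the logarithm in (2), and our lower bound needs the matrix order to grow with $L$. For the tropical determinant we have no matching upper bound. Finally, our method needs a polytope with exponentially many edge directions, so it gives no superpolynomial bound for the maximum of $n$ numbers.

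## References

Arora, R., Basu, A., Mianjy, P., and Mukherjee, A. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

Brunck, F., Hertrich, C., Rueß, K., Stade, J., and Yehudayoff, A. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

Carstensen, P. J. *The complexity of some problems in parametric linear and combinatorial programming.* PhD thesis, University of Michigan, 1983.

Chen, X., Oliveira, I. C., Servedio, R. A., and Tan, L.-Y. Near-optimal small-depth lower bounds for small distance connectivity. *STOC*, 2016.

Cheng, P. Integral multipliers and arithmetic obstructions for two-hidden-layer ReLU maxima. arXiv:2611.27018, 2026.

Eldan, R. and Shamir, O. The power of depth for feedforward neural networks. *COLT*, 2016.

Gusfield, D. *Sensitivity analysis for combinatorial optimization.* PhD thesis, University of California, Berkeley, 1980.

Håstad, J. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.

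Hertrich, C. and Stargalla, M. Tropical circuits with scalar multiplication gates. arXiv:2607.11540, 2026.

Jerrum, M. and Snir, M. Some exact complexity results for straight-line computations over semirings. *J. ACM*, 29, 1982.

Montúfar, G., Pascanu, R., Cho, K., and Bengio, Y. On the number of linear regions of deep neural networks. *NIPS*, 2014.

Mukherjee, A. and Basu, A. Lower bounds over Boolean inputs for deep neural networks with ReLU gates. arXiv:1711.03073, 2017.

Mulmuley, K. and Shah, P. A lower bound for the shortest path problem. *J. Comput. System Sci.*, 63, 2001.

Safran, I. A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417, 2026.

Smolensky, R. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. *STOC*, 1987.

Telgarsky, M. Benefits of depth in neural networks. *COLT*, 2016.

Zhang, L., Naitzat, G., and Lim, L.-H. Tropical geometry of deep neural networks. *ICML*, 2018.

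---

# Supplementary Material

## A. Proofs

### A.1. Proof of Proposition 2.1

Say that a function has an *$(n,w)$-layout* if it is obtained from $\Pi_{n,w}$ by setting each matrix entry to a variable, to $0$, or to $-\infty$. An entry $-\infty$ is an absent edge. We may assume that every edge of the first step leaves state 1 and every edge of the last step enters state 1.

A variable has a $(1,1)$-layout. A layout can be widened by unused states and lengthened by edges $1\to1$ of weight zero. Concatenating layouts adds their functions.

Suppose $F_1$ and $F_2$ have $(n,w)$-layouts. Introduce two new states $p,q$, and take the following steps, with all new edges of weight zero:

1. one step with edges $1\to1$, $1\to p$, $1\to q$;
2. the layout of $F_1$, with loops at $p$ and $q$;
3. one step with edges $1\to q$, $p\to1$, $q\to q$;
4. the layout of $F_2$, with loops at $q$;
5. one step with edges $1\to1$, $q\to1$.

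This is a $(2n+3,w+2)$-layout of $\tau(F_1,F_2)$. Omitting $p$ and steps 3 and 4 gives an $(n+2,w+1)$-layout of $\rho(F_1)$.

Hence, if $H$ has an $(n,w)$-layout, then $\Gamma_t\diamond H$ has a layout of width $w+2$ and length $n+2t(2n+3)\le11tn$. Likewise $Z_t\diamond H$ has one of width $w+1$ and length $n+t(n+2)\le11tn$. Working outward from $G_k$, we obtain a layout of $F$ of width at most $2a+b+3$ and length at most $5(11t)^k\le(55t)^k$. Pad it to the given $n$ and $w$. The number of variables is at most $2(5t)^k\le n$.

Now replace $-\infty$ by $-2n$. On $[-1,1]^d$, a path of the layout has weight at least $-n$, whereas a path using an absent edge has weight at most $-n-1$. The maximum is therefore unchanged. Dividing all entries by $2n$ gives $A$. ∎

### A.2. Proof of Lemma 3.1

Write $z_a=(u_{a1},\dots,u_{at})$. The $2^t$ linear forms $x_1+\sum_{i\in S}u_{1i}$, for $S\subseteq\{1,\dots,t\}$, are pairwise nonproportional. Since $\deg P<2^t$, the form for some set $S_1$ does not divide $P$. Substituting $x_1=-\sum_{i\in S_1}u_{1i}$ then leaves a nonzero polynomial of no larger degree.

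Repeat this for $x_2,\dots,x_m$, obtaining sets $S_a$ and a nonzero polynomial $Q(z)$. On the open orthant where $u_{ai}>0$ exactly for $i\in S_a$, we have $P(s_z(0))=Q(z)$. This orthant contains arbitrarily small points at which $Q\neq0$. ∎

### A.3. Proof of Lemma 3.2

Put
$$\psi_j=g_j-\sum_a\alpha_{ja}\sum_i\tau(u_{ai},v_{ai}).$$
These functions are positively homogeneous, so it suffices to find one point at which none of them vanishes.

Order the $2mt$ coordinates so that each $u_{ai}$ precedes $v_{ai}$. For $\epsilon\in\{0,1\}^{2mt}$ and $0<\delta<1$, let $z(\epsilon)$ be the point whose $r$th coordinate is $(2\epsilon_r-1)\delta^r$.

Only finitely many nonzero linear forms $\ell$ occur in the $g_j$. Take $\delta$ so small that, for each of them and every $\epsilon$, the first nonzero term of $\ell(z(\epsilon))$ exceeds the sum of the others in absolute value. Then $\ell(z(\epsilon))\ne0$, and its sign is determined by a single bit of $\epsilon$. So $g_j$ is linear near $z(\epsilon)$, and
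$$\nabla g_j(z(\epsilon))\ \text{ is an affine function of }\epsilon. \tag{3}$$

Let $p_{ai}$ be the indicator of $u_{ai}<0$ at $z(\epsilon)$, and $q_{ai}$ the indicator of $v_{ai}>0$. These are the bits of $\epsilon$ or their complements, and we use them as coordinates on $\{0,1\}^{2mt}$. Since $|u_{ai}|>|v_{ai}|>0$, the function $\tau(u_{ai},v_{ai})$ is linear near $z(\epsilon)$, with
$$\frac{\partial}{\partial v_{ai}}\tau(u_{ai},v_{ai})=p_{ai}\,q_{ai}. \tag{4}$$

Let $E_j=\{\epsilon:\nabla\psi_j(z(\epsilon))=0\}$, and fix $a$ with $\alpha_{ja}\ne0$. By (3) and (4), there are affine functions $\lambda_1,\dots,\lambda_t$ such that
$$p_{ai}\,q_{ai}=\lambda_i(p,q)\quad\text{on }E_j,\qquad i=1,\dots,t. \tag{5}$$

We bound $|E_j|$ by a dimension count in the style of Smolensky (1987). The real functions on $E_j$ form a space of dimension $|E_j|$, spanned by the multilinear monomials in $p,q$. Suppose a monomial contains one of the $t$ products $p_{ai}q_{ai}$. Using (5) and the relation $b^2=b$ for bits, we can rewrite it on $E_j$ as a multilinear polynomial of smaller degree. By induction on degree, the monomials containing none of these products already span the space. There are $3^t4^{(m-1)t}$ of them, so
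$$|E_j|\le(3/4)^t\,2^{2mt}.$$

As $s(3/4)^t<1$, some $\epsilon$ lies in no $E_j$. Near $z(\epsilon)$ every $\psi_j$ is then a nonzero linear form, and a generic nearby point is a zero of none of them. ∎

### A.4. Proof of Corollary 4.2

We first control the remainder in Theorem 4.1. The following argument is adapted from Cheng (2026, Lemma 3.1), who credits the method to Zimmermann and Myrisiotis.

*Claim.* Let $F=\sum_i c_ih_{P_i}$, where the $P_i\subset\mathbb R^d$ are $d$-dimensional. Suppose $F$ is also a linear combination of support functions of polytopes of dimension less than $d$. Then $F$ is a linear form plus a linear combination of support functions of proper faces of the $P_i$.

For $u\ne0$, the linear operator
$$(R_uF)(x)=\lim_{\lambda\to\infty}\bigl(F(\lambda u+x)-\lambda F(u)\bigr)$$
sends $h_P$ to the support function of the face of $P$ exposed by $u$.

In the lower-dimensional expression for $F$, take a polytope of largest dimension $e\ge1$, and choose $u\neq0$ orthogonal to its affine hull. The operator $I-R_u$ kills this term, and any new terms it creates have dimension less than $e$. Repeating the step, we find that $(I-R_{u_M})\cdots(I-R_{u_1})F$ is linear for some nonzero $u_1,\dots,u_M$. Expand this product and apply it to $\sum_ic_ih_{P_i}$. Every term other than $F$ involves only proper faces of the $P_i$, which proves the claim.

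A $d$-dimensional paramid has at most $3^d$ nonempty faces. Each is a point, a parallelepiped or a paramid, and so takes at most $d$ units in two layers. By Theorem 4.1 and the claim, the support function of a $d$-simplex, $d\geq 2$, is a linear combination of those of its proper faces plus a network with two hidden layers and size at most $(d+1)!\,6^d d$. A segment takes one unit, and a point takes none.

Now let $P\subseteq[0,1]^D$ be the Newton polytope, of dimension $e$, and triangulate it using its vertices. Some coordinate projection maps $P$ injectively into $[0,1]^e$. The image of each maximal simplex has volume at least $1/e!$, so the triangulation has at most $D!\,2^{D+1}$ simplices of all dimensions.

Support functions satisfy inclusion–exclusion (Brunck et al., 2026, Lemma 2). Hence $h_P$ is a linear combination of the support functions of these simplices. Expand them in order of decreasing dimension, collecting equal terms so that each simplex is expanded once. The total size is at most $D!\,2^{D+1}(D+1)!\,6^DD=2^{O(D\log D)}$. ∎

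### A.5. Proof of Theorem 5.1

In each part it suffices to make the units of the layers in question affine functions of $y$ near $y=0$. They can then be absorbed into the later preactivations and the output.

(i) Apply Lemma 3.1 to the product of those first-layer preactivations that are not identically zero. None of them vanishes at $s_z(0)$, so every first-layer unit is affine near that point.

(ii) Split $z=(z',z'')$, where $z'$ contains the first $t$ pairs $(u_{ai},v_{ai})$ of every gadget and $z''$ contains the last $t$. Let $B'(z')$ and $B''(z'')$ be the vectors in $\mathbb R^m$ of the corresponding sums of $\tau$'s. On the section,
$$x=y-B'(z')-B''(z''). \tag{6}$$

*Choice of $z'$.* Set $y=0$ and $z''=0$. Consider a first-layer preactivation whose coefficient vector $\alpha$ on $x$ is nonzero. By (6), it takes the form
$$\varphi(z')=b+\langle\beta,z'\rangle-\langle\alpha,B'(z')\rangle.$$
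The function $\tau$ has three open linear regions, with three distinct gradients. Their products are $3^{mt}$ open cones, and $\varphi$ is affine on each.

Fix $a$ with $\alpha_a\ne0$. For each $i\le t$, the gradient of $\varphi$ in $(u_{ai},v_{ai})$ vanishes on at most one of the three regions for that pair. So $\varphi$ is constant on at most a fraction $3^{-t}$ of the cones. Since $n_1<3^t$, there is a cone on which all these functions $\varphi$ are nonconstant. Fix an arbitrarily small $z'$ in it at which none of them vanishes.

*The second layer.* Keep $z'$ fixed, and let $(x,z'')$ range over a small neighborhood of $(-B'(z'),0)$. A first-layer unit that involves $x$ has nonzero preactivation there, so it is affine in $(x,z'')$. Every other first-layer unit has the form $\rho(b+\ell(z''))$. Near $z''=0$ it is affine if $b\ne0$, and zonotopal if $b=0$.

On this neighborhood, each second-layer preactivation is therefore a constant plus $\langle\alpha_j,x\rangle+g_j(z'')$, with a constant vector $\alpha_j$ and a zonotopal function $g_j$. By (6), it equals
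$$c_j+\langle\alpha_j,y\rangle+g_j(z'')-\langle\alpha_j,B''(z'')\rangle \tag{7}$$
for all sufficiently small $(y,z'')$, where $c_j$ is a constant.

*Choice of $z''$.* Apply Lemma 3.2 to the indices $j$ with $\alpha_j\ne0$ and $c_j=0$. There are fewer than $(4/3)^t$ of them. We obtain an arbitrarily small $z''$ for which (7) is nonzero at $y=0$ for all these $j$. If $z''$ is small enough, the same holds for every $j$ with $c_j\ne0$. For the remaining indices $\alpha_j=0$, and (7) does not depend on $y$.

With $z=(z',z'')$ fixed, all units of the first two layers are thus affine in $y$ near $0$. ∎

### A.6. Proof of Corollary 5.2

(i) We have $\tau(u,v)=\rho(u)+\rho(v-\rho(u))$, which uses two units for two variables. Each copy of a gadget adds as many units as variables. Each level of $\Gamma_t$'s adds two layers, and a level of $Z_t$'s adds one. All preactivations are signed sums of distinct inputs and units.

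(ii) Suppose the size is less than $(4/3)^t$, so that every width meets the hypotheses of Theorem 5.1. Apply the theorem to the innermost gadget, taking $z$ so small that $s_z(0)$ lies in the open neighborhood on which the network is correct. By (1), the resulting network is correct near the origin for the polynomial with that gadget removed.

Removing all the gadgets in this way removes $r$ layers. We are left with one hidden layer that computes $\tau$ near the origin. There such a network is a constant plus a zonotopal function, and the constant is $\tau(0)=0$. This contradicts Lemma 3.2.

(iii) The same steps leave an affine function that, near the origin, is positive exactly where $\tau$ is. For small $\delta>0$ it is positive at $(\delta,-\delta)$ and $(-\delta,\delta)$ but not at their midpoint, which is impossible. ∎

### A.7. Proofs of Theorems 6.1 and 6.3

*Lower bounds.* Put $r=L-1$ for Theorem 6.1 and $r=L$ for Theorem 6.3. In both cases $\lceil r/2\rceil=k$. Let $t=\lfloor n^{1/k}/55\rfloor$. Then $t\ge1$, so $t\ge n^{1/k}/110$.

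Proposition 2.1 applies to $T_{r,t}$, since $w\ge r+3$. If $\nu$ is a network as in the theorem, then $2n\,(\nu\circ A)$ satisfies the hypothesis of Corollary 5.2(ii) or (iii), respectively. Its size, which is that of $\nu$, is at least $(4/3)^t\ge2^{n^{1/k}/300}$.

*Upper bounds.* Let $t=\lceil n^{1/k}\rceil$. Group the matrices into consecutive blocks of at most $t$, multiply within each block, and repeat. After $k$ stages one matrix remains. In total, fewer than $n$ blocks contain more than one matrix.

Each entry of a block product is a tropical polynomial in at most $tw^2$ variables, with zero coefficients and exponents in $\{0,1\}$. By Corollary 4.2, every stage takes two hidden layers, and the total size is
$$nw^2\cdot2^{O(tw^2\log(tw^2))}\le 2^{Cw^2n^{1/k}\log(nw)}.$$
For Theorem 6.1 this uses $2k\le L$ layers.

For Theorem 6.3, replace the last stage by $\sum_\gamma\rho(\text{weight of }\gamma)$, where $\gamma$ runs over the at most $w^t$ paths from state 1 to state 1 through the last block. This sum is positive exactly when $\Pi_{n,w}$ is. The network now has $2k-1\le L$ hidden layers. ∎

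### A.8. Proof of Corollary 6.2

Let $w=L+3$ and $n=\lfloor N/w\rfloor$. Since $2w\le4k+8\le12^k$, we have $n\ge N/12^k\ge55^k$. The lower bound in Theorem 6.1 is then at least $2^{N^{1/k}/3600}$. It remains to obtain $\Pi_{n,w}$ on the cube from each of the two functions by affine substitutions.

The layered graph of $\Pi_{n,w}$, with one source and one sink, has $w(n-1)+2\le N$ vertices. Give an edge of weight $X$ the length $1-X\ge0$. The source–sink distance is then $n-\Pi_{n,w}$.

For the determinant, identify the source with the sink, and add isolated vertices to reach $N$ vertices. Put a loop of weight zero at every vertex other than the source. A cycle cover now consists of one source–sink path together with loops. Give all absent edges weight $-2N$. On the cube, an optimal permutation uses none of them, so the tropical determinant of the weight matrix is $\Pi_{n,w}$. ∎

### A.9. Proof of Theorem 6.4

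Let $t=\lfloor n^{1/L}/55\rfloor\ge n^{1/L}/110$. Define $F_0=\rho$ and $F_j=F_{j-1}\diamond Z_t$. Affine substitutions do not increase degrees, so Proposition 2.1 gives an $L$-round procedure of degree $D$ that computes $F_L$ near the origin.

Suppose $D<2^t$. Apply Lemma 3.1 to the product of the nonzero polynomials tested in the first round. Near $s_z(0)$, that round has a constant outcome. Restricting to the section therefore gives an $(L-1)$-round procedure of degree $D$ for $F_{L-1}$ near the origin. After $L$ such steps, $\rho$ agrees near $0$ with a polynomial, which is false.

For the upper bound, use the block multiplication of Section A.7 with $L$ stages and $t=\lceil n^{1/L}\rceil$. At the start of each stage, all matrix entries are known linear forms in the input. Compare all pairs of paths with the same endpoints in each block. This takes at most $nw^{2t}$ linear tests and identifies the entries for the next stage. ∎

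### A.10. Proof of Theorem 6.5

Take $t=\lfloor n^{1/L}/55\rfloor$ and $F_j$ as in Section A.9, so that $s\le2^{t-1}$. Put $\eta=1/(17ns)$.

*Claim.* Let $1\le j\le L$. Suppose a network $\mu$ of size at most $s$ with $j$ hidden layers approximates $F_j$ within $\varepsilon$ on inputs in $[-1,1]$. Then a network of size at most $s$ with $j-1$ hidden layers approximates $F_{j-1}$ within $\varepsilon/\eta$ on inputs in $[-1,1]$.

Let $F_{j-1}$ have $m$ variables, so that $mt\le n$. Choose the coordinates $u_{ai}$ of $z$ independently and uniformly from $[-\frac1{2t},\frac1{2t}]$. For $y\in[-1,1]^m$, all coordinates of $s_z(\eta y)$ lie in $[-1,1]$. At this point a first-layer preactivation equals
$$\eta\langle\alpha,y\rangle+\varphi(z),\qquad \varphi(z)=b+\sum_{a,i}\bigl(\beta_{ai}u_{ai}-\alpha_a\rho(u_{ai})\bigr).$$
If $\alpha=0$, it is constant in $y$. Otherwise, choose $a$ with $|\alpha_a|$ maximal. The preactivation has constant sign on $[-1,1]^m$ whenever $|\varphi(z)|>\eta m|\alpha_a|$.

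The two slopes of $\varphi$ in $u_{ai}$ differ by $\alpha_a$, so at least one has absolute value at least $|\alpha_a|/2$. With probability at least $1-2^{-t}$, the signs of $u_{a1},\dots,u_{at}$ select such a slope for some $i$. Condition on all the signs, take the first such $i$, and condition on the values of all other coordinates. Then $u_{ai}$ is uniform on an interval of length $1/(2t)$, and $|\varphi|\le\eta m|\alpha_a|$ holds on a subinterval of length at most $4\eta m$.

The probability that some first-layer unit fails to be affine in $y$ is therefore at most
$$s\,(2^{-t}+8\eta mt)\le\tfrac12+\tfrac8{17}<1.$$
Fix a $z$ for which none fails. Then $y\mapsto\eta^{-1}\mu(s_z(\eta y))$ is computed on $[-1,1]^m$ without the first layer. By (1) and homogeneity, it approximates $F_{j-1}$ within $\varepsilon/\eta$. This proves the claim.

Now let $\nu$ approximate $\Pi_{n,w}$ within $\varepsilon$ on the cube. By Proposition 2.1, the network $2n\,(\nu\circ A)$ approximates $F_L$ within $2n\varepsilon$. Applying the claim $L$ times gives an affine function within $2n\varepsilon\eta^{-L}$ of $\rho$ on $[-1,1]$. Since $\rho(1)-2\rho(0)+\rho(-1)=1$, that error is at least $1/4$. Hence $\varepsilon\ge\eta^L/(8n)$. ∎
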